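# If the likelihood is correct, a prior can remove almost all of the Cold Posterior Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wu, Ortega and Masegosa (2023) attribute the cold posterior effect (CPE) to underfitting caused by misspecification, and recommend better priors as a remedy. We determine how far this diagnosis and this remedy go in classification. The CPE does not imply misspecification: a perfectly specified Bayesian posterior can predict at chance while a mildly cold one predicts almost as well as the truth. However, whenever the likelihood is correct, *one prior reduces the CPE to $O(\sqrt{\ln(N\Lambda)/N})$ for every truth in the model at once*. Here the effect is averaged over sample sizes below $N$, and $1/\Lambda$ is the lowest temperature tried. This rate is optimal, and for large $\Lambda$ we find the exact constant.

## 1 Introduction

The cold posterior effect (Wenzel et al., 2020) is the observation that Bayesian neural networks often predict better when the likelihood is raised to a power $\lambda>1$. Zhang et al. (2023) prove that the Bayesian posterior then underfits, since cooling lowers its training and test losses together. They combine this with the common premise that a CPE requires a misspecified prior or likelihood, and advise improving these two ingredients.

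The evidence on priors is mixed, and Zhang et al. describe their role as open. Heavy tails help for some architectures but not for others (Fortuin et al., 2022). Priors favouring confident predictions come close to cold posteriors (Marek et al., 2024). With scalable approximate inference, the choice among simple priors matters little (Cheng et al., 2026). These experiments test particular priors, and leave open what the best prior could do.

Other work changes the likelihood, particularly for curated labels (Aitchison, 2021; Kapoor et al., 2022). Zhang et al. (2024) write a cold posterior as a Bayesian posterior for a different likelihood and prior.

The size of the effect is best understood once the posterior has concentrated. McLatchie et al. (2024) show that temperature then hardly affects predictions, and note that their assumptions exclude Bayesian neural networks. Watanabe (2010) describes its influence at order $1/n$ in a fixed analytic model. Neither result covers models that remain large compared with the sample.

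This work bounds the effect without assuming concentration, and constructs models that attain the bounds. Inference is exact throughout.

**Contributions.** **(i)** In Section 3 we show that, under perfect specification, cooling can remove almost all the excess loss, although only at few sample sizes. **(ii)** In Section 4 we show that a small perturbation of any prior nearly removes the CPE for all truths in the model, and we prove matching lower bounds. **(iii)** In Section 5 we show that this fails for a likelihood misspecified by curation.

## 2 Background

### 2.1 Notation

Inputs follow a fixed distribution, and labels take $K\ge2$ values. A model is a family $p(y|x,\theta)$, $\theta\in\Theta$, and $\nu_\theta$ is the joint law of $(x,y)$ under $\theta$. Training data $D$ are drawn i.i.d. from a law $\nu$, and $p(D|\theta)=\prod_i p(y_i|x_i,\theta)$. The likelihood is *correct* if $\nu=\nu_\theta$ for some $\theta$. The model is *perfectly specified* if this $\theta$ is also drawn from the prior.

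A predictor $q$ has loss $B_\nu(q)=\mathbb E_\nu[-\ln q(y|x)]$. For a distribution $\rho$ on $\Theta$, the Bayes loss $B_\nu(\rho)$ is the loss of $\mathbb E_\rho[p(y|x,\theta)]$. We drop $\nu$ when it is clear. Inequalities between priors are inequalities between measures.

### 2.2 Tempered posteriors and the size of the CPE

A prior $\pi$ has tempered posteriors $\pi^\lambda(d\theta)\propto p(D|\theta)^\lambda\pi(d\theta)$. For given $\nu$ and $D$, Zhang et al. (2023, Definition 1) say that there is a CPE if $\nabla_\lambda B(\pi^\lambda)|_{\lambda=1}<0$, and call the magnitude of this derivative its strength. We also measure how much loss cooling saves.

**Definition 1.** For integers $N,\Lambda\ge1$ and priors $\pi,\pi_0$, let
$$\Gamma_{N,\Lambda}(\pi,\pi_0;\nu)=\frac1N\sum_{n=0}^{N-1}\mathbb E_{D\sim\nu^n}\Big[B_\nu(\pi^1)-\inf_{1\le\lambda\le\Lambda}B_\nu(\pi_0^\lambda)\Big].$$
The *size of the CPE* of $\pi$ is $\Gamma_{N,\Lambda}(\pi;\nu)=\Gamma_{N,\Lambda}(\pi,\pi;\nu)\ge0$.

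The temperature is chosen on the test loss, separately for each training set, as when one reads the minimum off a CPE plot. Our upper bounds use the following condition.

**Assumption 1.** (a) For some $b\ge1$, $\int p(D|\theta)\,d\pi_0\ge e^{-b|D|}$ for every finite $D$. (b) The set $\{\nu_\theta\}$ is totally bounded in total variation.

By Jensen's inequality, (a) holds if $\mathbb E_{\pi_0}[-\ln p(y|x,\theta)]\le b$ for all $x,y$. Part (b) is automatic for a finite input space, whose size will not enter the bounds. So the assumption covers softmax networks with Gaussian priors on digital images.

## 3 A CPE can occur under perfect specification

The Bayesian predictor is optimal on average over the prior (Aitchison, 1975), which leaves room for a CPE by chance. Our first result shows that such a CPE can be nearly certain and as large as the whole excess loss. The proofs for this section are in Appendix A.

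**Theorem 2.** For every large $n$ there are a finite model with $K=8$ and a prior $\pi_0$ with the following property. If $\theta\sim\pi_0$ and $D\sim\nu_\theta^n$, then with probability $1-o(1)$ the true predictor has loss $\ln4$, and
$$B(\pi_0^1)=\ln8-o(1),\qquad \min_{1\le\lambda\le2}B(\pi_0^\lambda)=\ln4+o(1),\qquad \nabla_\lambda B(\pi_0^\lambda)|_{\lambda=1}\le-n^{2/5}.$$

Here $\ln 8$ is the loss of uniform guessing. The next result shows that so large an effect is confined to few sample sizes. Write
$$U_{N,\Lambda}=\sqrt{\frac{\ln K\,\ln(4bN^4\Lambda)}{N}}.$$

**Theorem 3.** Under Assumption 1(a), $\ \mathbb E_{\theta\sim\pi_0}\Gamma_{N,\Lambda}(\pi_0;\nu_\theta)\le U_{N,\Lambda}+2/N$.

**Insight 1.** The implication from CPE to underfitting proved by Zhang et al. cannot be extended to misspecification, however strong the effect is at one sample size. Evidence of misspecification comes from an effect that persists. By Markov's inequality, under perfect specification the size of the CPE exceeds $(U_{N,\Lambda}+2/N)/\delta$ with probability at most $\delta$.

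## 4 Prior design and the CPE

Now let the likelihood be correct and the prior $\pi_0$ arbitrary. We seek a new prior without knowing the truth. A point mass has no CPE but learns nothing, so we also require the new Bayesian posterior to match the best cold posterior of $\pi_0$. The proofs are in Appendix B.

### 4.1 One prior serves every truth

**Theorem 4.** Under Assumption 1, for every $\varepsilon\in(0,1/2]$ there is a prior $\pi\ge(1-\varepsilon)\pi_0$ such that, for all $\theta\in\Theta$ and all $N,\Lambda\ge1$,
$$\max\big\{\Gamma_{N,\Lambda}(\pi;\nu_\theta),\ \Gamma_{N,\Lambda}(\pi,\pi_0;\nu_\theta)\big\}\le U_{N,\Lambda}+\frac{3+\ln(4N^2\Lambda^2/\varepsilon)}{N}.$$

The difficulty is that changing the prior also changes the cold posteriors it must compete with. We resolve this with a fixed point. The resulting prior may depend on the input distribution.

**Insight 2.** What perfect specification guarantees on average, a suitable prior guarantees for every truth. Such priors lie arbitrarily close to $\pi_0$ in total variation. So a small CPE does not certify that the truth is typical under the prior.

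### 4.2 The remainder cannot be removed

The order of Theorems 3 and 4 is already attained with temperatures in $[1/2,1]$.

**Theorem 5.** There is $c>0$ such that, for every large $N$, some finite model with $K=8$ and some prior $\pi_0$ satisfy Assumption 1 with $b=O(\ln N)$, and
$$\mathbb E_{\theta\sim\pi_0}\Gamma_{N,2}(\pi_0;\nu_\theta)\ge c\sqrt{\frac{\ln N}N},\qquad \inf_\pi\max_\theta\Gamma_{N,2}(\pi,\pi_0;\nu_\theta)\ge c\sqrt{\frac{\ln N}N}.$$

With lower temperatures, every prior that retains even an exponentially small multiple of $\pi_0$ can be forced to have a CPE of its own.

**Theorem 6.** Fix a prime power $K$, and let $\Lambda=\Lambda_N$ satisfy $\Lambda/N^6\to\infty$ and $\ln\Lambda=o(N)$. There are finite models with $K$ labels and priors $\pi_0$, satisfying Assumption 1 with $b=O(\ln N)$, such that
$$\inf_{\pi\ge e^{-N}\pi_0}\ \mathbb E_{\theta\sim\pi_0}\Gamma_{N,\Lambda}(\pi;\nu_\theta)\ge(1-o(1))\sqrt{\frac{\ln K\,\ln(\Lambda/N^6)}N}.$$

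Theorems 4 and 6 together give the exact constant.

**Corollary 7.** Fix a prime power $K$, and suppose that $\ln\Lambda/\ln N\to\infty$ and $\ln\Lambda=o(N)$. Taking the supremum over models and priors that satisfy Assumption 1 with $b\le N$,
$$\sup_{\text{model},\,\pi_0}\ \inf_{\pi\ge\pi_0/2}\ \sup_\theta\ \Gamma_{N,\Lambda}(\pi;\nu_\theta)=(1+o(1))\sqrt{\frac{\ln K\,\ln\Lambda}N}.$$

**Related work on the fixed-point argument.** The closest result is due to Ryabko (2017, 2019): any given predictor is matched by some Bayesian mixture, for every truth in the class, up to $O(\ln N)$ cumulative loss. In Theorem 4 the competitor depends on the prior being constructed, and is selected afresh for each dataset using the truth. Theorem 5 shows that the price is then of order $\sqrt{N\ln N}$. Using a fixed point to pass a self-referential test goes back to Levin's (1976) neutral measure, and appears in Vovk's (2007) work on second-guessing experts. The telescoping of entropies in Lemma 10 is in the spirit of Montanari's (2008) pinning lemma.

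## 5 Curated labels and the CPE

Zhang et al. discuss nearly deterministic labels fitted by a likelihood of bounded confidence. That setting shows that Theorem 4 needs a correct likelihood. The proof is in Appendix C.

**Proposition 8.** Let $N=4M\ge8$ and $\Lambda\ge3N$. Let $x$ be uniform on $[M]$, let $\pi_0$ be uniform on $\Theta=\{0,1\}^M$, and let $\theta$ give the binary label $\theta_x$ probability $2/3$. For every $\pi\ge e^{-N}\pi_0$, some $\nu$ with deterministic labels has $\Gamma_{N,\Lambda}(\pi;\nu)\ge1/20$.

## 6 Conclusions

A CPE at one sample size need not indicate misspecification. A persistent CPE does, and if the likelihood is correct, a change of prior removes it up to a remainder of optimal order. An effect well above that remainder which survives every change of prior must come from the likelihood.

These results concern finite label sets and likelihood tempering. Theorem 4 gives no efficient way to compute the prior, and the lower bounds use purpose-built models that depend on $N$. For bounded $\Lambda$, we do not know whether $\Gamma_{N,\Lambda}(\pi;\nu_\theta)$ alone can always be made of smaller order by a prior $\pi\ge\pi_0/2$.

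## A Proofs for Section 3

We first describe tasks in which a few extra bits of information are valuable, and a prior that lets the temperature supply them. This gives Theorem 2. We then bound the information that a temperature can carry, and deduce Theorem 3.

### A.1 Parity tasks

Fix a field $\mathbb F_Q$ and dimensions $d_1,\dots,d_m$. An input is $u=(j,v)$, with the *block* $j$ uniform on $[m]$ and $v$ uniform on $\mathbb F_Q^{d_j}$. Its label is $\langle w_j,v\rangle$. Let $\mu$ be the uniform law of $w=(w_1,\dots,w_m)$.

Let $n_j$ be the number of training vectors in block $j$, and let $c_j$ be $d_j$ minus their rank. The posterior predictive of $\mu$ is certain and correct on their span, and uniform elsewhere. Its loss is therefore
$$P(D)=\frac{\ln Q}m\sum_j(1-Q^{-c_j}).\tag{1}$$

We use two standard facts.

**(R)** A uniform $s\times d$ matrix fails to have full rank with probability at most $Q^{-|s-d|}$. This is a union bound over kernel vectors.

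**(P)** Consider a set of blocks of total probability $p\le2/3$. The law of their data under $n$ samples is at most an absolute constant times its law under $\mathrm{Poi}(n)$ samples, for which the blocks are independent. Indeed, the two laws agree given the number $k$ of samples in these blocks. Their ratio is $\mathbb P(\mathrm{Poi}(n-np)=n-k)/\mathbb P(\mathrm{Poi}(n)=n)$, which is bounded by Stirling's formula.

### A.2 A prior whose temperature selects a hint

Take $Q=2$, $r=\lfloor\frac1{40}\log_2N\rfloor$, $J=\lfloor N^{2/5}\rfloor$ and all $d_j\ge3r$. A *hint* prescribes the first $3r$ coordinates of one $w_j$. Fix any array of hints $H_{ti}$, $t,i\in[J]$.

Append to each input an independent uniform *tag* in $[N^4]$, and to each label a *die* in $[4]$, so that $K=8$. A hypothesis $(w,\sigma)$ assigns to each tag a subset $\sigma(\text{tag})\subseteq[4]$. It outputs the parity label and a die uniform on that subset. For $\beta=(\beta_1,\beta_2)$, let $S_\beta$ be the following law of $\sigma$. Independently for each tag, the subset has size $2$, $1$ or $4$ with probabilities $\beta_1$, $\beta_2$ and $1-\beta_1-\beta_2$, and is uniform given its size.

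Put $g(\tau)=(\tau,\tau^2+2\tau)$. For $s,\tau\in[1/2,1]$, define $\beta(s,\tau)=\alpha g(\tau)$, where $\alpha>0$ solves
$$8\alpha\,(1+\alpha|g(\tau)|^2)=s.\tag{2}$$
Since $|g|^2\le10$, we have $1/36\le\alpha\le1/8$. Hence $\beta_1\ge1/72$ and $\beta_1+\beta_2\le1/2$. The formulas $\tau=\beta_2/\beta_1-2$, $\alpha=\beta_1/\tau$ and (2) show that the map $(s,\tau)\mapsto\beta$ has a Lipschitz inverse.

Let $s_t=\frac12+\frac t{2J}$, $\tau_i=\frac12+\frac i{2J}$ and $\beta_{ti}=\beta(s_t,\tau_i)$. These points and the origin are pairwise at distance at least $\kappa/J$, for an absolute constant $\kappa\in(0,1/72]$. Define
$$\pi_0=\omega\,\mu\otimes S_0+N^{-1/2}\delta_{\rm unif}+\sum_{t,i}e^{-4N|\beta_{ti}|^2}\,\mu(\cdot|H_{ti})\otimes S_{\beta_{ti}}.\tag{3}$$
Here "unif" is one further hypothesis, uniform on the eight labels, and $\omega=1-N^{-1/2}-e^{-\Omega(N)}$ makes the total mass one. We call the first component and its hypotheses *plain*. The second component gives Assumption 1 with $b=\ln(8\sqrt N)$.

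**Lemma 9.** Let the truth be plain and satisfy $H_{ti}$. Let $D$ have distinct tags and size $n\le N$, with $|n/N-s_t|\le\kappa/(2J)$. Then $\lambda=1+\log_2(1+\tau_i)\in[1,2]$ satisfies
$$B(\pi_0^\lambda)\le\ln4+P_{ti}(D)+O(N^{-3}),$$
where $P_{ti}(D)$ is the parity loss of the posterior of $\mu(\cdot|H_{ti})$.

*Proof.* Write $g=g(\tau_i)$. Under $S_\beta$, each observed die contributes to the tempered evidence the factor
$$4^{-\lambda}\big(1+\beta_1(2^{\lambda-1}-1)+\beta_2(4^{\lambda-1}-1)\big)=4^{-\lambda}(1+\beta\cdot g).$$
Let $E$ be the affine space of all $w$ consistent with $D$, and put $\phi(\beta)=\frac nN\ln(1+\beta\cdot g)-4|\beta|^2$. After division by $4^{-\lambda n}\mu(E)$, component $(t',i')$ has unnormalized posterior weight
$$e^{N\phi(\beta_{t'i'})}\,\mu(E|H_{t'i'})/\mu(E).$$
The last ratio is at most $8^r$. For $(t,i)$ it is at least $1$, because codimension is subadditive for intersecting affine spaces. The first two components of (3) each have weight at most $1=e^{N\phi(0)}$, using $\mu(E)\ge2^{-n}$.

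By (2), $\nabla\phi(\beta_{ti})=(n/N-s_t)g/(1+\beta_{ti}\cdot g)$, which has norm at most $2\kappa/J$. At any point $\beta\ge0$ at distance $z\ge\kappa/J$ from $\beta_{ti}$, strong concavity gives
$$\phi(\beta)-\phi(\beta_{ti})\le2\kappa z/J-4z^2\le-2\kappa^2/J^2.$$
So component $(t,i)$ has posterior weight $1-e^{-\Omega(N^{1/5})}$.

Within this component, $w$ and $\sigma$ remain independent. The predicted die is uniform on unseen tags. On seen tags, which have probability at most $N^{-3}$, each face has probability at least $(1-\beta_1-\beta_2)/(4+4\beta\cdot g)\ge1/18$. Finally, the loss of a mixture exceeds that of a component by at most the negative logarithm of its weight. ∎

### A.3 Proof of Theorem 2

Take $N=n$, $m=1$ and $d_1=n+2r$. Let every row of the array contain all $8^r\le J$ hints. By (R), the following hold together with probability $1-o(1)$:

- the truth is plain and the tags are distinct;
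- the $n$ training vectors are linearly independent;
- their restrictions to the last $n-r$ coordinates have rank $n-r$.

The correct hint and the data then determine $w$. Lemma 9 with $t=J$ gives loss $\ln4+o(1)$, and no predictor beats the true loss $\ln4$.

At $\lambda=1$ the hinted components have total posterior weight $e^{-\Omega(n)}$. Also $|\ln p(D|\theta)|\le n\ln8$ on the support of the posterior. Deleting these components therefore changes the predictive probabilities, and their derivatives at $\lambda=1$, by $e^{-\Omega(n)}$.

After the deletion, let $\zeta(\lambda)$ be the posterior weight of "unif". Its odds are $\omega^{-1}n^{-1/2}2^{-(\lambda-1)n}$, so $\zeta(1)\sim n^{-1/2}$ and $\zeta'=-\zeta(1-\zeta)n\ln2$. A test label drawn from the truth receives probability $(2-\zeta)/8$ if its vector lies in the training span, and $1/8$ otherwise. The span has probability $4^{-r}\ge n^{-1/20}$. Up to errors $e^{-\Omega(n)}$, at $\lambda=1$ we obtain
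$$B=\ln8-4^{-r}\ln(2-\zeta),\qquad \nabla_\lambda B=\frac{4^{-r}\zeta'}{2-\zeta}=-\Omega(n^{9/20}).\qquad∎$$

### A.4 Proof of Theorem 3

The first lemma bounds the value of choosing from a list.

**Lemma 10.** Let $\theta\sim\rho$ and $D_n\sim\nu_\theta^n$, and let $h_n$ be the expected loss of the Bayesian posterior of $\rho$. For any $J\ge2$ predictors $q_j(D_n)$,
$$\frac1N\sum_{n<N}\Big(h_n-\mathbb E\min_jB_{\nu_\theta}(q_j(D_n))\Big)\le\sqrt{\frac{2\ln J\ln K}N}.$$

*Proof.* We have $h_n=H(Y_{n+1}|X_{n+1},D_n)\in[0,\ln K]$, and this is nonincreasing by exchangeability. Given $D_n$ and the next $k$ inputs, the next $k$ labels have entropy $\sum_{i<k}h_{n+i}$. That entropy is at most the expected log loss of the mixture $J^{-1}\sum_jq_j(D_n)^{\otimes k}$. Keeping only the term that is best for $(\theta,D_n)$ gives
$$\sum_{i<k}h_{n+i}\le\ln J+k\,\mathbb E\min_jB_{\nu_\theta}(q_j(D_n)).$$
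Moreover, $\sum_{n<N}(h_n-h_{n+i})\le i\ln K$ by telescoping. The average in the statement is thus at most $\frac{\ln J}k+\frac{(k-1)\ln K}{2N}$. Take $k=\lceil\sqrt{2N\ln J/\ln K}\rceil$. ∎

The second lemma replaces all temperatures by a short list.

**Lemma 11.** Suppose that $\int p(D|\theta)\,d\pi\ge e^{-F}$ with $F\ge1$. There is a list of at most $\sqrt{\Lambda FN^3}$ distributions, computed from $\pi$ and $D$, such that every $\lambda\in[1,\Lambda]$ satisfies $\pi^\lambda\le e^{2/N}\rho$ for some listed $\rho$. In particular, $B(\pi^\lambda)\ge B(\rho)-2/N$.

*Proof.* The function $f(\lambda)=\ln\int p(D|\theta)^\lambda d\pi$ is convex and nonincreasing, with $f(0+)\le0$. Hence $-F\le f'\le0$ on $[1,\Lambda]$. The continuous increasing function $\lambda/\Lambda+f'(\lambda)/F$ therefore grows by at most $2$ there.

Cut $[1,\Lambda]$ into $I=\lceil\frac12\sqrt{\Lambda FN}\rceil\le\sqrt{\Lambda FN}$ intervals, on each of which it grows by at most $2/I$. On such an interval $[\lambda_0,\lambda_1]$,
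$$(\lambda_1-\lambda_0)\big(f'(\lambda_1)-f'(\lambda_0)\big)\le\Lambda F/I^2\le4/N.$$
For $\lambda=(1-t)\lambda_0+t\lambda_1$, convexity bounds $(1-t)f(\lambda_0)+tf(\lambda_1)-f(\lambda)$ by $t(1-t)$ times this product, hence by $1/N$. Applying the arithmetic–geometric mean inequality to the densities gives
$$\pi^\lambda\le e^{1/N}\big((1-t)\pi^{\lambda_0}+t\pi^{\lambda_1}\big).$$
If $t\in[\frac{i-1}N,\frac iN]$ and $t_i=\frac i{N+1}$, then $t\le(1+\frac1N)t_i$ and $1-t\le(1+\frac1N)(1-t_i)$. It therefore suffices to list, for each interval, the $N$ mixtures with weights $t_1,\dots,t_N$. ∎

Theorem 3 follows from Lemma 11 with $F=bN$ and Lemma 10 with $\rho=\pi_0$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4

For an index $k=(N,\Lambda)$ and a prior $\pi\ge\pi_0/2$, define
$$\Phi_k(\pi,\theta)=\frac1N\sum_{n<N}\mathbb E_{D\sim\nu_\theta^n}\Big[B(\pi^1)-\inf_{1\le\lambda\le\Lambda}\min\{B(\pi^\lambda),B(\pi_0^\lambda)\}\Big].$$
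This dominates both quantities in the theorem.

**Continuity.** Each predictive probability above is a ratio of integrals of $[0,1]$-valued functions. Both integrals are at least $\frac12e^{-bN\Lambda}$, by Assumption 1(a) applied to $\Lambda$ copies of $D$ and the test point. So for fixed $k$ the losses are uniformly bounded, and $\Phi_k$ is jointly Lipschitz in $\pi$ and $\nu_\theta$ for total variation. By Assumption 1(b), there is a finite set $\Theta_k$ such that
$$\sup_\Theta\Phi_k(\pi,\cdot)\le\max_{\Theta_k}\Phi_k(\pi,\cdot)+1/N\qquad\text{for all }\pi\ge\pi_0/2.\tag{4}$$

**The fixed point.** The weights $a_k=\varepsilon/(N(N+1)\Lambda(\Lambda+1))$ sum to $\varepsilon$. For a family $\rho=(\rho_k)$ of distributions on the sets $\Theta_k$, put
$$\pi_\rho=(1-\varepsilon)\pi_0+\sum_ka_k\rho_k.$$
These families form a compact convex subset of $\mathbb R^{\mathbb N}$ in the product topology, and $\rho\mapsto\pi_\rho$ is continuous in total variation. Following Nash (1951), consider the continuous map
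$$\rho_k(\theta)\mapsto\frac{\rho_k(\theta)+e_k(\theta)}{1+\sum_{\theta'\in\Theta_k}e_k(\theta')},\qquad e_k(\theta)=\big(\Phi_k(\pi_\rho,\theta)-\mathbb E_{\rho_k}\Phi_k(\pi_\rho,\cdot)\big)_+.$$
By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Let $\rho$ be one, and set $\pi=\pi_\rho$.

Some $\theta$ in the support of $\rho_k$ is not above average, and so has $e_k(\theta)=0$. Its fixed-point equation forces $\sum e_k=0$. Hence
$$\max_{\Theta_k}\Phi_k(\pi,\cdot)=\mathbb E_{\theta\sim\rho_k}\Phi_k(\pi,\theta).\tag{5}$$

**The average.** Draw $\theta\sim\rho_k$, and let $h_n$ be as in Lemma 10 for this prior. The chain rule and $\pi\ge a_k\rho_k$ give
$$\sum_{n<N}\mathbb EB(\pi^1)=\mathbb E\Big[-\ln\int p(D_N|\theta')\,\pi(d\theta')\Big]\le\sum_{n<N}h_n+\ln\frac1{a_k}.$$
Lemma 11 applies to both $\pi$ and $\pi_0$ with $F=bN\ge bn+\ln2$. The two lists together have at most $2N^2\sqrt{b\Lambda}$ members. By Lemma 10, the right side of (5) is at most $U_{N,\Lambda}+(2+\ln(1/a_k))/N$. Combining this with (4) and $1/a_k\le4N^2\Lambda^2/\varepsilon$ proves the theorem. ∎

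### B.2 Proof of Theorem 5

Use the prior (3) with $m=\lceil2\sqrt{N/r}\rceil$ and $d_j=(j+2)r$. Let row $t$ contain all hints for all blocks $j$ with $|jr-s_tN/m|\le N^{3/10}$. For large $N$, all such integers $j$ lie in $[m]$, and there are at most $3N^{3/8}\le J$ such hints. Fill the rest of the row arbitrarily. Draw the truth from the plain component.

A constant fraction of the sizes $n<N$ satisfy $|n/N-s_t|\le\kappa/(2J)$ for some $t$. Fix one, and let $R$ count the blocks listed in row $t$ with $jr\le n_j<(j+1)r$.

All $n_j$ have the same binomial law. Its standard deviation and the distance from its mean to $s_tN/m$ are both $o(N^{3/10})$. The intervals $[jr,(j+1)r)$ are disjoint and adjacent, so Chebyshev's inequality gives $\mathbb ER=1-o(1)$. Applying (P) to pairs of blocks gives $\mathbb ER(R-1)=O(1)$. Hence $\mathbb P(R\ge1)\ge(\mathbb ER)^2/\mathbb ER^2=\Omega(1)$.

Given the counts, take the first such block. It has $c_j>r$. Its correct hint leaves $(j-1)r\le n_j-r$ unknown coordinates, which the data determine with probability at least $1-2^{-r}$, by (R). The hint does not affect other blocks. Put $B_0=\ln4+P(D)$. By (1) and Lemma 9, with probability $\Omega(1)$,
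$$\min_{1\le\lambda\le2}B(\pi_0^\lambda)\le B_0-\frac1{2m}.$$

In all other cases use $\lambda=1$. We have $B(\pi_0^1)\le B_0+\ln(1/W)$, where $W$ is the posterior weight of the plain component. Bayes' rule gives $\mathbb E[1/W]\le1/\omega$, so $\mathbb E\ln(1/W)\le2N^{-1/2}$.

Since $B_0$ is the loss of the Bayesian posterior for the plain component, every learning rule has expected loss at least $\mathbb EB_0$. For every prior $\pi$, the average of $\Gamma_{N,2}(\pi,\pi_0;\nu_\theta)$ over plain truths is therefore at least
$$\Omega(1/m)-2N^{-1/2}=\Omega\big(\sqrt{\ln N/N}\big).$$
This proves the second claim. The first follows by taking $\pi=\pi_0$, since $\omega\to1$ and the size of the CPE is nonnegative. ∎

### B.3 Proof of Theorem 6

We first construct a list that attains Lemma 10. We then place it among the cold posteriors of every $\pi\ge e^{-N}\pi_0$.

Fix $\delta\in(0,1/2)$ and set
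$$J=\big\lfloor\sqrt{\Lambda/(3N^6)}\big\rfloor,\quad A=\log_KJ,\quad r=\lfloor(1-\delta)\sqrt{2A}\rfloor,\quad m=\lfloor(1-\delta)\sqrt N\rfloor.$$
Then $r\to\infty$ and $r=o(\sqrt N)$. Use the parity task with $Q=K$ and $d_j=r+j$.

**Step 1: the list.** Call block $j$ *ripe* if $1\le c_j\le r$. After $n$ samples, let $R_n$ be the number of ripe blocks, and put
$$C_n=\sum_{j\text{ ripe}}c_j,\qquad V_n=\sum_{j\text{ ripe}}(1-K^{-c_j})\le R_n.$$
Define learning rules $\mathcal A_1,\dots,\mathcal A_J$ that depend only on the set of observed pairs $(u,y)$. If $C_n\le A$, the ripe blocks have at most $J$ joint solutions. Each rule adopts one, with all solutions represented, and uses the posterior predictive of $\mu$ on other blocks. If $C_n>A$, all rules use that predictive everywhere. On inconsistent data they predict uniformly.

The best rule improves on (1) by
$$G_n=\frac{\ln K}m\,V_n\mathbf 1\{C_n\le A\}.$$

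The next sample lowers the $c_j$ of a ripe block with conditional probability $V_n/m$. Each block undergoes exactly $r$ such decreases on its way to $c_j=0$. Since $N/m\ge\sqrt N$ and $d_j\le(1-\delta/2)\sqrt N$, Chebyshev's inequality and (R) show that it gets there by time $N$ with probability $1-o(1)$, uniformly in $j$. Thus
$$\frac1m\sum_{n<N}\mathbb EV_n\ge(1-o(1))\,mr.\tag{6}$$

We next bound the contribution of $\{C_n>A\}$. Reveal the columns of a uniform matrix with $s$ rows one at a time. Each column raises either the rank or the nullity by one. The first dependent column arrives at rank $s-k$ with probability at most $K^{-k}$. So the expected number of later rank increases is at most $\sum_k k2^{-k}=2$.

Consequently, in expectation, at most $r+2$ initial segments of columns have nullity in $[1,r]$, and their nullities sum to at most $r(r+1)/2+2r$. The blocks have distinct dimensions and identically distributed counts. With $\mathrm{Poi}(n)$ samples this gives
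$$\mathbb ER_n\le r+2,\qquad \mathbb EC_n\le r^2/2+3r.$$
Independence of the blocks then gives $\mathbb ER_n^2=O(r^2)$ and $\operatorname{Var}C_n\le r\,\mathbb EC_n=O(r^3)$.

Return to exactly $n$ samples, and split the blocks into two nearly equal halves. We have $A\ge r^2/2+\delta r^2$. So for large $N$, if $C_n>A$, the contribution of one half exceeds its Poisson mean by $\delta r^2/4$. Applying (P) and Chebyshev's inequality to each half gives $\mathbb P(C_n>A)=O_\delta(1/r)$, and (P) also gives $\mathbb ER_n^2=O(r^2)$. By Cauchy–Schwarz, $\mathbb E[V_n\mathbf 1\{C_n>A\}]=O_\delta(\sqrt r)$, uniformly in $n$. Together with (6), this yields
$$\frac1N\sum_{n<N}\mathbb EG_n\ge(1-o(1))\frac{mr\ln K}N=(1-o(1))(1-\delta)^2\sqrt{\frac{2\ln J\ln K}N}.\tag{7}$$

**Step 2: noise.** Pass each true label through the channel that keeps it with probability $q_0=1-N^{-2}$, and otherwise replaces it by a uniform different label. Pass the predictions of each $\mathcal A_i$ through the same channel. All these probabilities now lie in $[N^{-2}/K,q_0]$.

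Draw $w\sim\mu$. The training set is uncorrupted with probability at least $1-1/N$, and the noise has entropy $O(N^{-2}\ln N)$. Hence
$$\mathbb E\min_iB(\mathcal A_i(D_n))\le\mathbb EP(D_n)-\mathbb EG_n+O(\ln N/N).\tag{8}$$
Adding independent noise in $\mathbb F_K^N$ cannot lower the entropy of the $N$ labels given the inputs. By the chain rule, every learning rule therefore has cumulative expected loss at least
$$\sum_{n<N}\mathbb EP(D_n).\tag{9}$$

**Step 3: the model.** Put $L=N^2$ and $\gamma=1/(2N^3J)$. Append to each input $u$ an independent uniform *pad* of $L(NJ)^2$ bits. Identify the *levels* $\ell\in[NJ]$ with the pairs $(n,i)\in[N]\times[J]$. The *$\ell$-key* of an input consists of $u$ and the first $L\ell^2$ bits of its pad.

A hypothesis of level $\ell=(n,i)$ is a set $S$ of $n$ pairs ($\ell$-key, label) with distinct keys. On a stored key it gives the stored label probability $q_\ell=q_0e^{\gamma\ell}\le1-\frac12N^{-2}$, and splits the rest equally. Elsewhere it predicts as $\mathcal A_i$ trained on $S$.

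The model consists of these hypotheses and the noisy parities. Let $\pi_0$ put mass $1-1/N$ uniformly on the noisy parities, and mass $1/(N^2J)$ uniformly on each level. Every log loss is at most $b=\ln(2KN^2)$, so Assumption 1 holds.

**Step 4: each rule is a cold posterior.** Fix $\pi\ge e^{-N}\pi_0$ and a level $\ell=(n,i)$. Condition on $w$ and on the $n$ training pairs $(u,y)$, so that only the pads are random. Take
$$\lambda=2L\ell\ln2/\gamma\in[1,3N^6J^2]\subseteq[1,\Lambda],\qquad W(\theta)=\big(p(D|\theta)/q_0^n\big)^\lambda.$$

Call a training point a *hit* for $S$ if its key and label form a pair in $S$. For $S$ of level $\ell'$, hits are independent, and each has probability at most $N2^{-L\ell'^2}$. A hit contributes the factor $2^{2L\ell\ell'}$ to $W$, and any other point contributes at most $1$.

Put $T=(2N)^n2^{L\ell^2n-L}$. There are three cases.

- A noisy parity has $W\le1\le T$.
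- If $\ell'\ne\ell$, then $2\ell\ell'-\ell'^2\le\ell^2-1$, so $\mathbb EW\le(1+N2^{L(\ell^2-1)})^n\le T$.
- If $\ell'=\ell$, then $\mathbb E[W\mathbf 1\{\text{fewer than }n\text{ hits}\}]\le\sum_{k<n}\binom nk(N2^{L\ell^2})^k\le T$.

The training $\ell$-keys are distinct except with probability $N^22^{-L}$. When they are distinct, exactly one hypothesis $\theta_D$ of level $\ell$ has $n$ hits. Let $\mathcal U$ be the set of unpadded inputs. Level $\ell$ has at most $(K|\mathcal U|2^{L\ell^2})^n$ members, so
$$\pi(\theta_D)W(\theta_D)\ge e^{-N}(N^2J)^{-1}(K|\mathcal U|)^{-n}\,2^{L\ell^2n}.$$
Averaging the three cases over $\pi$, the expected $\pi^\lambda$-mass outside $\theta_D$ on this event is at most
$$e^NN^2J\,(2NK|\mathcal U|)^N2^{-L}=2^{-N^2+O(N^{3/2})},$$
because $\ln|\mathcal U|=O(\sqrt N)$ and $\ln J=o(N)$.

The hypothesis $\theta_D$ agrees with $\mathcal A_i(D)$ outside a set of inputs of probability $N2^{-L}$. Since losses are at most $b$, Jensen's inequality gives
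$$\mathbb E_{\rm pads}B(\pi^\lambda)\le B(\mathcal A_i(D))+e^{-\Omega(N^2)}.$$

**Step 5: conclusion.** The best index $i$ does not depend on the pads. So for $1\le n<N$, the bound (8) also holds for $\mathbb E\inf_\lambda B(\pi^\lambda)$. The term $n=0$ costs at most $b/N$ in the average.

Subtract these bounds from (9), applied to the Bayesian posterior of $\pi$. The average of $\Gamma_{N,\Lambda}(\pi;\nu_\theta)$ over the noisy parities is then at least the right side of (7) minus $O(\ln N/N)$, uniformly in $\pi$. These truths have $\pi_0$-mass $1-1/N$, and the others contribute nonnegatively. Since $2\ln J\sim\ln(\Lambda/N^6)$, letting $\delta\to0$ sufficiently slowly completes the proof. ∎

## C Proof for Section 5

Draw $w$ uniformly from $\{0,1\}^M$, and let $\nu$ give $x$ the label $w_x$. Let $n_x$ count the occurrences of $x$ among $N$ inputs. For every $\theta$,
$$\mathbb E_w\,p(D_N|\theta)=(2/3)^N\prod_x\frac{1+2^{-n_x}}2.$$
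Also $\mathbb E2^{-n_x}=(1-\frac1{2M})^N\le e^{-2}$. The chain rule and Jensen's inequality give, for every prior,
$$\sum_{n<N}\mathbb EB(\pi^1)\ge N\ln\tfrac32+M(\ln2-e^{-2}).$$

Now take $\lambda=3N$. A hypothesis that contradicts a training label has at most half the likelihood of $\theta=w$. The total $\pi^\lambda$-mass of such hypotheses is therefore at most $e^N2^{M-3N}\le e^{-0.9N}$. On a seen input, the loss is at most $\ln\frac32+e^{-0.9N}$ by Jensen's inequality.

On an unseen input, the label is uniform given the data and the prediction lies in $[1/3,2/3]$. The expected loss is thus at most $\ln\frac32+\frac12\ln2$. At most $M$ of the $N$ inputs are unseen on arrival, so
$$\sum_{n<N}\mathbb EB(\pi^\lambda)\le N\ln\tfrac32+\tfrac M2\ln2+Ne^{-0.9N}.$$
Subtracting and dividing by $N=4M$ gives
$$\mathbb E_w\Gamma_{N,\Lambda}(\pi;\nu)\ge\tfrac14\big(\tfrac12\ln2-e^{-2}\big)-e^{-0.9N}\ge\tfrac1{20}.$$
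Some $w$ attains at least this average, which proves Proposition 8. ∎
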